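# No Spurious Local Minima at Finite Widths in the Identification of Single-Input First-Order Takagi-Sugeno Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the unnormalized first-order Takagi-Sugeno (T-S) system with one input and Gaussian membership functions, with all centers, widths and consequents trained. Suppose that the targets are generated by such a system and that the model has at least as many rules as the true system. We prove that, for every training set and every input distribution, each local minimum of the squared error with finite widths is global. No separation, genericity or over-parameterization is needed. When the error is integrated over the whole line, there are no spurious valleys either. For the maximum error, local minima with finite widths are global for every continuous target on a compact set, and an alternation theorem holds. The least-squares result is special to this model: it fails for every other order of the consequents and for two or more inputs.

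**Keywords** first-order Takagi-Sugeno system; Pi-Sigma network; spurious local minimum; heat equation; Chebyshev system.

**MR(2020) Subject Classification** 93C42; 68T07; 41A50; 90C26

## 1. Introduction

A Takagi-Sugeno system [1] can be realized as a Pi-Sigma network [2] and trained by gradient descent. Following the zero-order analysis in [3], Liu, Yang, Yang and Wu [4] considered a first-order network in which the centers, the reciprocal widths and the consequents are all trained, and the center-of-gravity normalization is omitted. Assuming bounded weights and a small learning rate, they showed that the error decreases and its gradient tends to zero. Convergence of the weights and online learning were studied in [5, 6].

These results concern stationarity. The purpose of the training, however, is to identify an unknown system, and a stationary point may have the wrong rules. Related models give little reason for optimism. Spurious (non-global) local minima occur for ReLU networks [7] and for Gaussian mixtures [8], even when the model has the true size. For arbitrary targets they occur in smooth networks of any width [9]. The general guarantee against spurious valleys in [10] requires as many units as samples.

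We show that the network of [4] with one input is an exception. If the targets come from a system with at most $n$ rules, then the $n$-rule network has no spurious local minimum with finite widths, wherever the inputs lie. The reason is an exact balance. The difference of two systems with $n$ rules has at most $4n-1$ zeros, while a nondegenerate system can be varied in a Chebyshev space of dimension $4n$. We also show that the conclusion fails for consequents of any other order and for more inputs.

Zero counting of this kind is classical for rational functions and exponential sums [11, 12], which cover Gaussians of a fixed common width. It was recently applied to the likelihood of mixtures with a common variance [13]. For unequal widths, Kalai, Moitra and Valiant [14] bounded the zeros of sums of Gaussians by means of the heat equation; see also [15]. Our Lemma 5.1 is a variant of that bound, proved by Sturm's method [16]. The use of invariance of domain is borrowed from the theory of unisolvent families [11]. What is new here, to our knowledge, is the balance for first-order rules and its consequences, including at degenerate weights and at infinity. Degenerate weights are the main difficulty, because the gradient and the Hessian may miss the descent directions there. We handle them with the Brouwer degree.

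Section 2 describes the system, and Section 3 the errors and algorithms. The theorems are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. First-order Takagi-Sugeno system and its parameters

### 2.1. The inference system

With $m$ inputs, $n$ rules and consequents of order $D$, the network output is

$$f_W(\mathbf x)=\sum_{i=1}^n P_i(\mathbf x)\prod_{l=1}^m \exp\big(-b_{li}^2(x_l-a_{li})^2\big),\tag{1}$$

where each $P_i$ is a polynomial of degree at most $D$. Unless stated otherwise, $m=D=1$. The $i$-th rule then reads "if $x$ is $A_i$ then $y=L_i(x)$", and

$$f_W=\sum_{i=1}^n L_iA_i,\qquad L_i(x)=p_i+q_ix,\qquad A_i(x)=e^{-b_i^2(x-a_i)^2}.\tag{2}$$

The weight vector is $W=(p_i,q_i,a_i,b_i)_{i\le n}\in\mathbb R^{4n}$. The width of $A_i$ is $1/|b_i|$. Let $\mathcal W_n$ be the open set of weights with *finite widths*, that is, with all $b_i\ne0$. Put $\mathcal F_n=\{f_W:W\in\mathcal W_n\}$.

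The *reduced rule base* of $W$ is obtained by adding the consequents of rules with the same membership function and discarding zero sums. Its size is denoted by $d(W)$.

### 2.2. Natural parameters

For $\theta=(\alpha,\beta)\in\mathbb R^2$ write $e_\theta(x)=e^{\alpha x+\beta x^2}$, and let $H=\{\theta:\beta<0\}$. Then $A_i$ is a positive multiple of $e_{\theta_i}$, where $\theta_i=(2a_ib_i^2,-b_i^2)$. We call $\theta_i$ the *antecedent* of the rule.

Let $\mathcal P_r$ denote the polynomials of degree at most $r$. Absorbing the positive factor into $L_i$ identifies each connected component of $\mathcal W_n$ diffeomorphically with $(\mathcal P_1\times H)^n$. We use these coordinates freely.

For a finite multiset $\Theta=\sum_c k_c[\theta_c]$, with distinct $\theta_c\in\mathbb R^2$, put

$$|\Theta|=\sum_c k_c,\qquad V(\Theta)=\bigoplus_c e_{\theta_c}\mathcal P_{2k_c-1}.\tag{3}$$

The functions $x^je_\theta$ are linearly independent, so $\dim V(\Theta)=2|\Theta|$ and $f_W$ determines its reduced rule base. Clearly $V(\Theta)+V(\Theta')\subset V(\Theta+\Theta')$. Also, $f_W\in V(\Theta)$ for some $\Theta$ of size $d(W)$.

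## 3. Error functions and learning algorithms

Let $f^*\in\mathcal F_{n^*}$, $n^*\ge 1$, be the true system. Let $\nu$ be a Borel measure on $\mathbb R$ with $\int e^{-\delta x^2}d\nu<\infty$ for all $\delta>0$. The squared error is

$$E(W)=\frac12\int(f_W-f^*)^2\,d\nu.\tag{4}$$

For $\nu=\sum_{j=1}^J\delta_{x^j}$, this is the error of [4] with targets $O^j=f^*(x^j)$. For a probability measure $\nu$, it differs by a constant from the expected error under output noise with zero conditional mean and finite variance.

For a compact set $X\subset\mathbb R$ and an arbitrary $y\in C(X)$, the maximum error is

$$E_\infty(W)=\max_{x\in X}|f_W(x)-y(x)|.\tag{5}$$

On a finite training set, the algorithm of [4] is

$$W^{k+1}=W^k-\eta\nabla E(W^k),\qquad k=0,1,2,\dots\tag{6}$$

We also consider a *perturbed algorithm*. Fix any $\varepsilon>0$, and let $\xi^k$ be independent and uniform in the ball of radius $\varepsilon$. Take for $W^{k+1}$ a point of least error among

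$$W^k,\qquad W^k-\eta\nabla E(W^k),\qquad W^k+\xi^k.\tag{7}$$

## 4. Main theorems

Local minima are taken in the weight space and need not be strict.

**Theorem 1** *Let $n\ge n^*$. For every $f^*\in\mathcal F_{n^*}$ and every $\nu$ as above, each local minimum $W\in\mathcal W_n$ of $E$ satisfies $E(W)=0$. If the support of $\nu$ has at least $2(n+n^*)$ points, then $W$ has the reduced rule base of $f^*$.*

Weights can diverge when rules collide [17] or move away, so one should also ask about traps at infinity.

**Theorem 2** *Let $n\ge n^*$ and let $\nu$ be Lebesgue measure on $\mathbb R$. For each $c>0$, every connected component of $\{W\in\mathcal W_n:E(W)<c\}$ contains a point with $f_W=f^*$.*

The next theorem needs no true system.

**Theorem 3** *For every compact $X\subset\mathbb R$ and every $y\in C(X)$, each local minimum of $E_\infty$ in $\mathcal W_n$ is a global minimum over $\mathcal W_n$. A point $W\in\mathcal W_n$ with $E_\infty(W)>0$ is such a minimum if and only if $f_W-y$ takes the values $\pm E_\infty(W)$ alternately at $2(n+d(W))+1$ points of $X$. In that case $f_W$ is the unique best approximation in $\mathcal F_n$.*

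Call a membership function *active* if it has finite width and belongs to a rule with $q_i\neq0$.

**Theorem 4** *Let $n\ge n^*$ and let the training set be finite, with targets $f^*(x^j)$.*

(i) *Suppose that the sequence (6) stays in a closed ball on which $\eta\|\nabla^2E\|\le1$. Then it converges to a critical point $W^\infty$. If $W^\infty$ has at least $n^*$ distinct active membership functions, then $E(W^\infty)=0$.*

(ii) *For the perturbed algorithm, from any initial value, almost surely every accumulation point in $\mathcal W_n$ has zero error. In particular, $E(W^k)\to0$ almost surely on the event that the weights and the widths stay bounded.*

Theorem 1 singles out one member of the family (1).

**Theorem 5** *Let $(m,D)\ne(1,1)$. There are $n\in\{1,2\}$, a true system (1) with $n$ rules, and a finite training set, possibly with repeated samples, for which the squared error of the $n$-rule network has a strict local minimum with finite widths and positive value. If $m\ge2$ and $D\ge1$, such a minimum exists for every $n\geq 1$, with a true system that has one rule and a training set depending on $n$.*

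Additive systems with several inputs do inherit the property.

**Corollary 6** *Let the model be $\sum_{l=1}^mf_l(x_l)$ with $f_l\in\mathcal F_{n_l}$, and let the target be $\sum_l f_l^*(x_l)$ with $f_l^*\in\mathcal F_{n_l-1}$. If the inputs are independent random variables, then every local minimum of the expected squared error with finite widths has zero error.*

**Remark 4.1** Finite widths cannot be dropped from Theorem 1. Take the inputs $-1,0,1$ and $f^*(x)=e^{-(x-3)^2}$. The least-squares line $L$ has $L(0)>0$ and residual vector $c(1,-2,1)$ with $c<0$. Near the point $a_i=b_i=0$, $L_i=L/n$, the increment of $E$ is at least
$$\sum_i b_i^2\big(-2c(p_i-2a_iq_i)+O(b_i^2)\big)\ge0.$$
So this point is a spurious local minimum.

## 5. Proofs of the main theorems

### 5.1. Zeros and signs

Define polynomials $v_j$ by $e^{\alpha x+\beta x^2}=\sum_{j\ge0}v_j(\alpha,\beta)x^j$. They satisfy $v_j(\epsilon\alpha,\epsilon^2\beta)=\epsilon^jv_j(\alpha,\beta)$. Up to scaling, $v_j(\cdot,-1)$ is the Hermite polynomial of degree $j$, so it has $j$ simple real zeros. The zeros of $v_j(\cdot,1)$ are therefore simple and lie on the imaginary axis, and exactly $j \bmod 2$ of them are real.

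We use the classical fact [18, Part V, Problem 75] that $\sum_jQ_j(\alpha)e^{x_j\alpha}$, with distinct real $x_j$ and nonzero polynomials $Q_j$, has at most $\sum_j(1+\deg Q_j)-1$ real zeros, counted with multiplicity.

**Lemma 5.1** *A nonzero element of $V(\Theta)$ has at most $2|\Theta|-1$ real zeros, counted with multiplicity. Equivalently, every Hermite interpolation problem with $2|\Theta|$ conditions has a unique solution in $V(\Theta)$.*

**Proof** Put $N=2|\Theta|$. Suppose that such a problem, with nodes $x_j$ of multiplicities $m_j$, is singular. Then a nontrivial combination $r$ of its $N$ functionals annihilates $V(\Theta)$. The function
$$\varphi(\alpha,\beta)=r(e_{(\alpha,\beta)})$$
solves the heat equation $\varphi_\beta=\varphi_{\alpha\alpha}$. It has the form $\sum_je^{\alpha x_j+\beta x_j^2}Q_j(\alpha,\beta)$. Each nonzero $Q_j$ has degree less than $m_j$ in $\alpha$, and its leading coefficient in $\alpha$ is a nonzero constant. Hence the number $Z(\beta)$ of real zeros of $\varphi(\cdot,\beta)$, with multiplicity, is at most $N-1$. These zeros stay bounded when $\beta$ stays bounded.

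Let $\alpha_0$ be a real zero of $\varphi(\cdot,\beta_0)$ of multiplicity $\mu$. Put $c_j=\partial_\alpha^j\varphi(\alpha_0,\beta_0)=r(x^je_{(\alpha_0,\beta_0)})$. Then $\varphi(\alpha_0+\xi,\beta_0+t)=\sum_{j\ge\mu}c_jv_j(\xi,t)$, and so
$$\epsilon^{-\mu}\varphi(\alpha_0+\epsilon\xi,\beta_0\pm\epsilon^2)\longrightarrow c_\mu v_\mu(\xi,\pm1)\qquad(\epsilon\to0),$$
locally uniformly for complex $\xi$.

By Rouché's theorem, $\varphi(\cdot,\beta)$ has exactly $\mu$ complex zeros near $\alpha_0$ when $\beta$ is near $\beta_0$. The limit above locates all of them. By conjugation symmetry, all $\mu$ are real when $\beta<\beta_0$, and exactly $\mu\bmod2$ are real when $\beta>\beta_0$. Thus $Z$ is nonincreasing, and each zero of multiplicity $\mu$ lowers it by $2\lfloor\mu/2\rfloor$.

Since $r$ annihilates $V(\Theta)$, each $\theta_c$ is a zero of multiplicity at least $2k_c$. So $Z$ falls by at least $\sum_c2k_c=N$. This contradicts $0\le Z\le N-1$. □

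**Lemma 5.2** (i) *Let $\rho$ be real analytic on $\mathbb R$ with at most $2|\Theta|-1$ zeros. For every $T$ there is $g\in V(\Theta)$ such that $g(x)\rho(x)>0$ whenever $x\le T$ and $\rho(x)\ne0$.*

(ii) *Let $\rho\in V(\Theta')\cap L^2(\nu)$ with $|\Theta'|\le|\Theta|$, and let $V(\Theta)\subset L^2(\nu)$. If $\rho\perp V(\Theta)$, then $\rho=0$ $\nu$-almost everywhere.*

**Proof** (i) Take the points at which $\rho$ changes sign, and add points larger than $T$ until there are $2|\Theta|-1$. Some nonzero $g\in V(\Theta)$ vanishes at all of them. By Lemma 5.1 these zeros are simple and there are no others. One of $\pm g$ is as required.

(ii) We may assume $\rho\not\equiv0$, so that (i) applies by Lemma 5.1. If the support of $\nu$ lies in $(-\infty,T]$, then $\int g\rho\,d\nu=0$ gives the claim. Otherwise, normalize the functions $g$ from (i) and let $T\to\infty$ along a subsequence. The limit is a nonzero $g\in V(\Theta)$ with $g\rho\ge0$ on $\mathbb R$. The product has finitely many zeros and the support is unbounded, so $\int g\rho\,d\nu>0$. This is a contradiction. □

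### 5.2. Colliding and splitting rules

For entire functions put $\|g\|_\delta=\sup_{z\in\mathbb C}|g(z)|e^{-\delta|z|^2}$. Write $g_s\Rightarrow g$ if $\|g_s-g\|_\delta\to0$ for every $\delta>0$. In that case $e_\theta g_s\to e_\theta g$ locally uniformly, and also in $L^2(\nu)$ if $\theta\in H$. Let $T_Ng$ be the Taylor polynomial of $g$ at $0$ of degree less than $N$.

**Lemma 5.3** (i) *Suppose that $|\Theta_s|=K$ and that all points of $\Theta_s$ tend to $0$. If $g_s\in V(\Theta_s)$ and $T_{2K}g_s=P$ for all $s$, then $g_s\Rightarrow P$.*

(ii) *If $\Theta_s\to\Theta$, then $V(\Theta_s)$ has a basis converging to a basis of $V(\Theta)$. If $g_s\in V(\Theta_s)$, $g\in V(\Theta)$ and $T_{2|\Theta|}g_s\to T_{2|\Theta|}g$, then $g_s\to g$. Both convergences are locally uniform in $\mathbb C$, and they hold in $L^2(\nu)$ if $\Theta\subset H$.*

**Proof** Statement (i) is equivalent to the existence of bases of $V(\Theta_s)$ that converge to $1,x,\dots,x^{2K-1}$ in the sense $\Rightarrow$. Applying this to the points that approach each $\theta_c$, after division by $e_{\theta_c}$, gives the first part of (ii). The second part follows because $T_{2|\Theta|}$ is invertible on $V(\Theta)$ by Lemma 5.1.

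We prove (i) by induction on $K$, passing to subsequences freely. If $\theta_s\to0$, multiplication by $e_{\theta_s}$ preserves limits in the sense $\Rightarrow$. We may therefore assume that $0\in\Theta_s$. The case $\Theta_s=K[0]$ is trivial, and it includes $K=1$.

Otherwise, let $\epsilon_s\to0$ be the maximum of $\max\{|\alpha|,|\beta|^{1/2}\}$ over $\Theta_s$. Replace each $(\alpha,\beta)$ by $(\alpha/\epsilon_s,\beta/\epsilon_s^2)$ to obtain $\widetilde\Theta_s$. Along a subsequence $\widetilde\Theta_s\to\widetilde\Theta$, and $\widetilde\Theta$ has at least two distinct points. So all its multiplicities are less than $K$, and all its points have $|\alpha|,|\beta|\le1$. By induction, $V(\widetilde\Theta_s)$ has a basis converging in the norm $\|\cdot\|_\delta$ with $\delta=2$ to a basis of $V(\widetilde\Theta)$.

Fix $j<2K$. By Lemma 5.1, the elements $\widetilde g_s\in V(\widetilde\Theta_s)$ with $T_{2K}\widetilde g_s=z^j$ are bounded in that norm. The Schwarz lemma gives
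$$|\widetilde g_s(z)-z^j|\le C|z|^{2K}e^{2|z|^2}\qquad(z\in\mathbb C).$$
The function $g_s(z)=\epsilon_s^{-j}\widetilde g_s(\epsilon_sz)$ lies in $V(\Theta_s)$, and
$$|g_s(z)-z^j|\le C\epsilon_s^{2K-j}|z|^{2K}e^{2\epsilon_s^2|z|^2}.$$
Hence $g_s\Rightarrow z^j$. □

Call $(L_1,\dots,L_k)\in\mathcal P_1^k$ *admissible* if $L_I=\sum_{i\in I}L_i\ne0$ for every nonempty $I$. The admissible tuples form the complement of finitely many subspaces of codimension two. They therefore form a path-connected set.

The next lemma says that $k$ coincident rules can be varied in $2k+2$ independent directions by arbitrarily small changes of the weights.

**Lemma 5.4** *Let $(L_1,\dots,L_k)$ be admissible. For $M\in\mathcal P_1$ and $\boldsymbol\theta=(\theta_1,\dots,\theta_k)\in\mathbb R^{2k}$ put*
$$\Delta(M,\boldsymbol\theta)=Me_{\theta_1}+\sum_{i=1}^kL_i(e_{\theta_i}-1).$$
*For every $P\in\mathcal P_{2k+1}$ there are $(M_t,\boldsymbol\theta_t)\to0$ such that $t^{-1}\Delta(M_t,\boldsymbol\theta_t)\Rightarrow P$ as $t\downarrow0$.*

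**Proof** Consider $\Gamma=T_{2k+2}\Delta$, a polynomial map between spaces of dimension $2k+2$. Note that $\Delta\in V([0]+\sum_i[\theta_i])$, and that this multiset has size $k+1$.

*The origin is an isolated zero of $\Gamma$.* Suppose that $\Gamma(M,\boldsymbol\theta)=0$ and $|M|<\min_I|L_I|$. By Lemma 5.1, $\Delta\equiv0$. If some $\theta_i\ne0$, put $I=\{j:\theta_j=\theta_i\}$. The coefficient of $e_{\theta_i}$ in $\Delta$ is $L_I$ or $L_I+M$, and both are nonzero. Hence $\boldsymbol\theta=0$, and then $M=0$.

This isolation is uniform along a compact path of admissible tuples. By homotopy invariance, the local Brouwer degree of $\Gamma$ at the origin is the same for all admissible tuples.

*The degree is nonzero.* We compute it for $L_1=\dots=L_k=x$. Write $M=m_0+m_1x$. The first two coefficients of $\Gamma$ are $m_0$ and $m_1+m_0\alpha_1$. When $M=0$, the remaining ones are
$$\Phi_j(\boldsymbol\theta)=\sum_{i=1}^kv_j(\theta_i),\qquad 1\le j\le2k.$$
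So the Jacobian determinant of $\Gamma$ at $(0,\boldsymbol\theta)$ equals that of $\Phi$.

Since $\partial_\alpha v_j=v_{j-1}$ and $\partial_\beta v_j=v_{j-2}$ (with $v_{-1}=0$), the columns of the Jacobian matrix of $\Phi$ are the coefficient vectors of $T_{2k}e_{\theta_i}$ and $T_{2k}(xe_{\theta_i})$. By Lemma 5.1 the determinant is nonzero on the set $\Omega$ of tuples with distinct entries. The set $\Omega$ is connected, because the diagonals have codimension two. Hence the determinant has constant sign on $\Omega$.

The map $\Phi$ is open on $\Omega$, and it maps the diagonals to a null set. So there is $\boldsymbol\theta^\circ\in\Omega$ arbitrarily near $0$ with $\Phi^{-1}(\Phi(\boldsymbol\theta^\circ))\subset\Omega$. Then $\Gamma(0,\boldsymbol\theta^\circ)$ is a small regular value that is attained, and all its preimages have the same sign. The degree is therefore nonzero.

*Conclusion.* Return to the given tuple. For small $t$, the equation $\Gamma=tP$ has a solution in a fixed closed ball in which the origin is the only zero. These solutions tend to $0$ as $t\to0$. Now apply Lemma 5.3(i) to $t^{-1}\Delta$. □

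**Proposition 5.5** *For every $W\in\mathcal W_n$ there is a multiset $\Theta\subset H$ with $|\Theta|=n+d(W)$ that has the following property. Every neighborhood of $W$ contains a point $W'$ with $f_{W'}=f_W$ such that, for each $g\in V(\Theta)$, there are $W_t\to W'$ with*
$$t^{-1}(f_{W_t}-f_W)\to g\qquad(t\downarrow0)$$
*locally uniformly and in $L^2(\nu)$.*

**Proof** Group the rules by antecedent. Suppose that $k$ rules have antecedent $\theta$, and let $L$ be the sum of their consequents.

- If $L\ne0$, perturb the consequents, keeping their sum, so that they become admissible. Lemma 5.4, multiplied by $e_\theta$, supplies all directions in $V((k+1)[\theta])$.
- If $L=0$ and $k\ge2$, perturb them, keeping their sum, so that the first $k-1$ become admissible. Lemma 5.4 supplies $V(k[\theta])$.
- If $L=0$ and $k=1$, varying the consequent supplies $V([\theta])$.

Different groups involve different weights, so their variations add. Exactly $d(W)$ groups are of the first kind, and the total size is $n+d(W)$. □

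If $W$ is a local minimum of $E$ or $E_\infty$, then so is every sufficiently close $W'$ with $f_{W'}=f_W$.

### 5.3. Local minima

**Proof of Theorem 1** Put $\rho=f_W-f^*$. Take $\Theta$ and a local minimum $W'$ from Proposition 5.5. For $g\in V(\Theta)$ and small $t$,
$$0\le E(W_t)-E(W')=t\int\rho g\,d\nu+o(t).$$
Replacing $g$ by $-g$ shows that $\rho\perp V(\Theta)$. On the other hand, $\rho\in V(\Theta')$ for some $\Theta'$ with
$$|\Theta'|\le d(W)+n^*\le d(W)+n=|\Theta|.$$
Lemma 5.2(ii) gives $E(W)=0$.

By continuity, $\rho$ vanishes on the support of $\nu$. If the support has at least $2(n+n^*)$ points, then $\rho\equiv0$ by Lemma 5.1. □

**Proof of Corollary 6** Put $\rho_l=f_l-f_l^*$. Let $\nu_l$ be the law of $x_l$, and put $c_l=\sum_{j\ne l}\int\rho_j\,d\nu_j$. As a function of the $l$-th block of weights, the error equals $\frac12\int(\rho_l+c_l)^2d\nu_l$ plus a constant.

The constant $c_l$ lies in $V([0])$ and so counts as one more true rule. The preceding proof gives $\rho_l+c_l=0$ almost everywhere. Hence $\sum_l\rho_l$ is almost surely constant, and its mean is $\int\rho_1\,d\nu_1+c_1=0$. □

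**Proof of Theorem 3** Let $E_\infty(W)>0$, put $N=2(n+d(W))$, and let $X_0\subset X$ be the set on which $|f_W-y|$ is maximal.

Suppose that there is no alternation of length $N+1$. Then $X_0$ splits into at most $N$ consecutive compact blocks on which $f_W-y$ has constant sign. So some polynomial with at most $N-1$ zeros has the sign of $y-f_W$ on $X_0$.

Take $\Theta$ from Proposition 5.5. Lemma 5.2(i) gives $g\in V(\Theta)$ with $g\,(f_W-y)<0$ on $X_0$. By compactness, there is $\gamma>0$ with
$$\max_X|f_W+tg-y|\le E_\infty(W)-\gamma t$$
for small $t>0$. Thus $E_\infty(W_t)<E_\infty(W)$ for small $t$, and $W$ is not a local minimum.

Conversely, suppose that there is an alternation on $N+1$ points, and let $f\in\mathcal F_n$ have maximum error at most $E_\infty(W)$. Then $f_W-f$ alternates weakly in sign on these points. It lies in some $V(\Theta')$ of dimension $N$.

By Lemma 5.1, the interpolation determinants of $V(\Theta')$ at $N$ increasing nodes never vanish, so they have a constant sign. The linear relation among the $N+1$ evaluations therefore has strictly alternating coefficients. This forces $f_W-f$ to vanish at all $N+1$ points, and so $f=f_W$. □

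### 5.4. Valleys

**Proof of Theorem 2** For $\boldsymbol\theta\in H^n$ put $\Theta=\sum_i[\theta_i]$ and
$$\mathcal E(\boldsymbol\theta)=\tfrac12\operatorname{dist}\big(f^*,V(\Theta)\big)^2,$$
with the distance taken in $L^2(\mathbb R)$. This function is continuous by Lemma 5.3(ii). When the $\theta_i$ are distinct, it is the minimum of $E$ over the consequents.

*Step 1. Every local minimum of $\mathcal E$ has value zero.* Let $g$ be the projection of $f^*$ on $V(\Theta)$ at a local minimum, and put $\rho=g-f^*$. Then $\rho$ belongs to a space $V(\Theta'')$ with $|\Theta''|\le2n$. By Lemma 5.2(ii), it suffices to show that $\rho$ is orthogonal to the space of some multiset in $H$ of size $2n$.

First suppose that $g\in V(\Theta-[\theta_i])$ for some $i$. Replace $\theta_i$ by any nearby $\theta'$. The new space still contains $g$, so by local minimality $g$ is still the projection. Hence $\rho\perp e_{\theta'}$ for all $\theta'$ near $\theta_i$. Differentiating in $\alpha'$ gives $\rho\perp V(2n[\theta_i])$.

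Otherwise, $\Theta$ is the smallest multiset whose space contains $g$. Consider all pairs $(\Theta',g')$ with $\Theta'\subset H$, $|\Theta'|=n$ and $g'\in V(\Theta')$. Regard the points of $\Theta'$ as complex numbers. Their elementary symmetric functions, together with $T_{2n}g'$, identify these pairs with an open subset of $\mathbb R^{4n}$. By Lemma 5.3(ii), $g'$ depends continuously on these coordinates, and the pairs in which $\Theta'$ is smallest for $g'$ form an open set.

On this open set, the continuous map $(\Theta',g')\mapsto T_{4n}g'$ is injective. Indeed, two functions with the same image coincide by Lemma 5.1, and a function determines its smallest multiset. By invariance of domain, the map is a homeomorphism onto an open set.

Given $u\in V(2\Theta)$, we can therefore find $(\Theta_t,g_t)\to(\Theta,g)$ with $T_{4n}g_t=T_{4n}(g+tu)$. Since $(g_t-g)/t\in V(\Theta_t+\Theta)$, Lemma 5.3(ii) gives $(g_t-g)/t\to u$ in $L^2$. Local minimality gives $\|g_t-f^*\|\ge\|\rho\|$ for small $t$ of either sign. Hence $\rho\perp V(2\Theta)$.

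*Step 2. The infimum of $\mathcal E$ on a component $U$ of $\{\mathcal E<c\}$ is attained.* The group $G$ of maps $x\mapsto\lambda x+\tau$, $\lambda>0$, acts unitarily on $L^2(\mathbb R)$ by
$$(\pi(\gamma)u)(x)=\lambda^{-1/2}u\big((x-\tau)/\lambda\big).$$
It acts simply transitively on Gaussians up to scalars. So we identify $H$ with $G$, and then $\pi(\gamma)V(\Theta)=V(\gamma\Theta)$. For $u,w\in L^2$, we have $\langle\pi(\gamma)u,w\rangle\to0$ as $\gamma$ leaves every compact set. This is immediate for bounded functions of compact support, and it follows in general by density.

Let $\boldsymbol\theta^s$ be a minimizing sequence in $U$, and add a constant entry $\theta_0^s=\theta_0\in H$. Pass to a subsequence along which each $(\theta_i^s)^{-1}\theta_j^s$ either converges or leaves every compact set. Convergence defines an equivalence relation on $\{0,\dots,n\}$. Let $I$ be the set of indices $i\ge1$ equivalent to $0$.

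For each class, the space of its antecedents has an orthonormal basis of the form $\pi(\theta_i^s)u_s$, where $i$ is in the class and the $u_s$ converge in $L^2$. This follows from Lemma 5.3(ii). Thus the spaces of different classes are asymptotically orthogonal. Those of the classes not containing $0$ are also asymptotically orthogonal to $f^*$. With $\Theta_I^s=\sum_{i\in I}[\theta_i^s]$, it follows that
$$\lim_s\tfrac12\operatorname{dist}\big(f^*,V(\Theta_I^s)\big)^2=\lim_s\mathcal E(\boldsymbol\theta^s)=\inf_U\mathcal E<c.$$

For large $s$, the connected set $\{\boldsymbol\theta:\theta_i=\theta_i^s\text{ for }i\in I\}$ therefore lies in $U$. Set all entries outside $I$ equal to $\theta_0$ and let $s\to\infty$. The limit $\boldsymbol\theta^\infty$ lies in the closure of $U$, and $\mathcal E(\boldsymbol\theta^\infty)\le\inf_U\mathcal E<c$. Hence $\boldsymbol\theta^\infty\in U$. Since $U$ is open, Step 1 gives $\mathcal E(\boldsymbol\theta^\infty)=0$.

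*Step 3. Return to the weights.* Let $E(W)<c$. After a small perturbation, the antecedents $\boldsymbol\theta$ of $W$ are distinct. Move the consequents linearly to their optimal values. By convexity, this does not increase $E$.

The component $U$ containing $\boldsymbol\theta$ contains a zero of $\mathcal E$. The entries of that zero include all antecedents of the reduced rule base of $f^*$. Moving repeated entries slightly, we obtain a zero $\boldsymbol\theta'\in U$ with distinct entries.

The diagonals have codimension two, so $\boldsymbol\theta$ and $\boldsymbol\theta'$ are joined by a path in $U$ that avoids them. Along this path the optimal consequents vary continuously, and $E=\mathcal E<c$. The path ends at a point with $f_W=f^*$. □

### 5.5. The learning algorithms

**Proof of Theorem 4(i)** The segment from $W^k$ to $W^{k+1}$ lies in the ball. Taylor's formula gives
$$E(W^k)-E(W^{k+1})\ge\frac\eta2\|\nabla E(W^k)\|^2=\frac12\|\nabla E(W^k)\|\,\|W^{k+1}-W^k\|.$$
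In particular, $\nabla E(W^k)\to0$, and equal successive errors imply equal successive iterates. By the theorem of Absil, Mahony and Andrews [19], a bounded sequence with these descent properties for a real analytic function converges. Its limit $W^\infty$ is critical.

Suppose that $W^\infty$ has $r$ distinct membership functions, of which $s$ are active. A function with $b_i=0$ corresponds to $\theta_i=0$, which Lemmas 5.1 and 5.2 allow. The derivatives in $p_i,q_i$ show that $\rho=f_{W^\infty}-f^*$ is orthogonal to $A_i\mathcal P_1$.

If $b_iq_i\ne0$, the derivatives in $a_i,b_i$ add the functions $A_iL_i(x-a_i)$ and $A_iL_i(x-a_i)^2$. Hence $\rho\perp A_i\mathcal P_3$ in this case. So $\rho\perp V(\Theta)$ with $|\Theta|=r+s$, while $\rho\in V(\Theta')$ with $|\Theta'|\le r+n^*$. If $s\ge n^*$, Lemma 5.2(ii) gives $E(W^\infty)=0$. □

**Proof of Theorem 4(ii)** Let $W\in\mathcal W_n$ with $E(W)>0$. By Theorem 1 there is a point of smaller error within distance $\varepsilon/2$. So there are open balls $B\ni W$ and $B'$ such that $\sup_{B'}E<\inf_BE$ and every point of $B'$ is within $\varepsilon$ of every point of $B$.

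At each visit to $B$, the trial point $W^k+\xi^k$ falls in $B'$ with a fixed positive conditional probability. Once this happens, the sequence never returns to $B$, because the error is nonincreasing. Thus $B$ is almost surely visited finitely often. Countably many such balls cover $\{W\in\mathcal W_n:E(W)>0\}$, which proves the first claim.

If the weights and widths stay bounded, there is an accumulation point in $\mathcal W_n$. Monotonicity then gives $E(W^k)\to0$. □

### 5.6. Other orders and more inputs

**Proof of Theorem 5** It suffices to find $W$ with finite widths and a true system $f^*\ne f_W$ such that

$$\text{the partial derivatives of }f_W\text{ in the weights are linearly independent on }Z=\{f_W=f^*\}.\tag{8}$$

Indeed, choose finitely many points of $Z$ on which the derivatives are independent. Repeat each of them $\kappa$ times, and add one point $z\notin Z$. The error divided by $\kappa$ is $E_0+\kappa^{-1}E_1$, where $E_0$ has a nondegenerate minimum at $W$. For large $\kappa$, the implicit function theorem gives a nondegenerate local minimum $W_\kappa$, with $W_\kappa\to W$. Its residual at $z$ is nonzero.

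The variation of one rule is its membership function times $\delta P+Pu$. Here $u$ is a combination of the $x_l-a_l$ and $(x_l-a_l)^2$, and it is constant only if the centers and widths are not varied. So if $P\neq0$ has degree exactly $D$, a nonzero variation of the weights gives a nonzero polynomial $\delta P+Pu$.

*Case 1: $m\ge2$, $D\ge1$, $n$ arbitrary.* Take
$$f_W=e^{-|\mathbf x|^2}\Big(x_1^D+\sum_{i=1}^{n-1}x_2^De^{ix_2}\Big),\qquad f^*=e^{-|\mathbf x|^2}e^{\sqrt2x_2}.$$
A nonzero variation of $W$ yields $e^{-|\mathbf x|^2}$ times a nonzero polynomial in $x_1,\dots,x_m,e^{x_2}$. For $x_2$ near $0$, the set $Z$ contains the graph
$$x_1=\Big(e^{\sqrt2x_2}-\sum_{i=1}^{n-1} x_2^De^{ix_2}\Big)^{1/D}.$$
The functions $x_2,\dots,x_m,e^{x_2},e^{\sqrt2x_2}$ are algebraically independent. Hence so are $x_1,\dots,x_m,e^{x_2}$ on this graph, and (8) follows.

*Case 2: $m=1$, $D\ge2$, $n=1$.* Choose $P,Q\in\mathcal P_D$, not both zero, such that $P-Qe^x$ vanishes at $2D+1$ distinct points. One of $P,Q$ has degree exactly $D$, since otherwise there would be at most $2D-1$ zeros.

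Of the two rules $Pe^{-x^2}$ and $Qe^{x-x^2}$, take one whose consequent has degree $D$ as $f_W$, and take the other as $f^*$. A nonzero variation of $W$ yields a Gaussian times a nonzero polynomial of degree at most $D+2$. Since $D+2<2D+1$, (8) holds.

*Case 3: $D=0$, $n=2$.* First let $m=1$ and $f=e^{-x^2}-2e^{-2x^2}$. Its six partial derivatives span $e^{-x^2}\mathcal P_2\oplus e^{-2x^2}\mathcal P_2$. Evaluations at the two zeros $\pm\sqrt{\ln2}$ of $f$ are independent on this space. By analyticity we can add points $1<t_1<t_2<t_3<t_4$ so that the Jacobian at the six points is nonsingular.

Let $\lambda_1$ and $\lambda_2$ be the affine interpolants of $\ln f$ at $t_1,t_2$ and at $t_3,t_4$, respectively. Put
$$f^*=e^{\lambda_1(x)-\Lambda(x-t_1)(x-t_2)}+e^{\lambda_2(x)-\Lambda(x-t_3)(x-t_4)}.$$
As $\Lambda\to\infty$, the values of $f^*$ at the six points tend to those of $f$. For large $\Lambda$, the inverse function theorem gives $W$ near the weights of $f$ such that $f_W=f^*$ at these points and the Jacobian is nonsingular. The widths of $f_W$ and $f^*$ differ, so $f_W\ne f^*$, and (8) holds.

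For $m\ge2$, multiply both systems by $e^{-|\mathbf x'|^2}$, where $\mathbf x'=(x_2,\dots,x_m)$. Then $Z$ contains six hyperplanes $x_1=\text{const}$. Up to this common factor, a variation has the form
$$\sum_{i=1}^2A_i(x_1)\big(R_i(x_1)+u_i(\mathbf x')\big),\qquad R_i\in\mathcal P_2,\quad u_i(0)=0.$$
Suppose that it vanishes on the six hyperplanes. Setting $\mathbf x'=0$ gives $R_1=R_2=0$. The independence of $A_1,A_2$ on the six points then gives $u_1=u_2=0$. So (8) holds. □

## 6. Conclusion

For the unnormalized first-order T-S network with one input, least-squares identification of a system with no more rules than the model has no spurious local minima at finite widths, whatever the inputs. Among the networks (1), no other order and no other number of inputs has this property. For the maximum error, local and global optimality at finite widths coincide for every continuous target on a compact set.

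We have not shown that the unperturbed iteration (6) reaches a global minimum from almost every initial value. Theorem 4(i) allows convergence to saddles with too few active rules, and Remark 4.1 exhibits minima of infinite width. Theorem 2 is proved only for Lebesgue measure, and the normalized system is not covered by our argument.
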